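# Interior Proximal Methods in Vector Optimization without a Convergence Sensing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior proximal method for convex vector optimization is known to converge under a convergence sensing condition, which can fail on sets as simple as a cylinder. We determine the semialgebraic ordering cones for which this condition can be dropped on semialgebraic problems. We keep the usual completeness and error assumptions, and suppose that the induced proximal distance is the Bregman distance of a continuous strictly convex function. If the cone is polyhedral, the exact and inexact methods converge on every semialgebraic convex problem, for all such distances and all weights. For every nonpolyhedral semialgebraic cone this fails, with a linear objective and a suitably constructed proximal distance. When the proximal term is the Bregman distance itself, convergence persists for the second-order cone. It fails for the cone of positive semidefinite matrices of order ten, even with a semialgebraic kernel. Both counterexamples use regularization parameters tending to zero.

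**Keywords:** *Interior proximal methods, vector optimization, Bregman distance, nonpolyhedral sets, semialgebraic geometry.*

## 1 Introduction

Let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior and dual cone $C^*$. Write $y\preceq y'$ for $y'-y\in C$, and $y\prec y'$ for $y'-y\in\operatorname{int}C$. We consider the problem
$$(VOP)\qquad C-\min\{F(x):x\in\Omega\},$$
where $F$ is $C$-convex and $\Omega\subset\mathbb R^n$ is closed and convex, with interior $S\ne\emptyset$. A point $x^*\in\Omega$ is *weakly efficient* if no $x\in\Omega$ satisfies $F(x)\prec F(x^*)$.

Villacorta and Oliveira (2009) combined the vector proximal method of Bonnel et al. (2005) with the proximal distances $d$ of Auslender and Teboulle (2006). Their exact method takes as $x^{k+1}\in S$ any weakly efficient point of
$$F(x)+\beta_k d(x,x^k)e_k\quad\text{on}\quad\Omega_k=\{x\in\Omega:F(x)\preceq F(x^k)\}.\tag{1}$$
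Here $0<\beta_k\le\tilde\beta$, $e_k\in\operatorname{int}C$ and $\|e_k\|=1$. They also give an inexact version.

Under a completeness assumption, the cluster points of both methods are weakly efficient. To prove that there is only one, they impose on the distance $H$ induced by $d$ the *convergence sensing condition* of Kaplan and Tichatschke (2007). It requires that, whenever $y^k\in S$ tends to $y$,
$$H(y,y^k)\to0,\qquad\text{or}\qquad H(\bar y,y^k)\to\infty\ \text{ for all }\bar y\in\Omega\setminus\{y\}.\tag{2}$$

This condition restricts the geometry of $\Omega$. For a continuous Legendre kernel on a compact set, Pauwels (2023) proved that the first alternative holds for all sequences if and only if the set is a polytope. The second alternative admits strictly convex sets, but difficulties remain when the boundary is curved in some directions and flat in others. For example, for the kernel $-\sqrt{1-\|x\|^2}$ on the disc, Pauwels gives $y^k\to y$ with $H(y,y^k)\to1$. With a product kernel on the cylinder over the disc, this sequence violates both alternatives.

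Another approach to convergence uses the algebraic structure of the data through Kurdyka–Łojasiewicz inequalities. Chen et al. (2026) obtain in this way convergence up to the boundary for subanalytic, possibly nonconvex, objectives. They treat one fixed scalar objective and separable kernels, whose domains are boxes. In (1) the domain is arbitrary, and the scalarization may change at every step.

We ask when algebraic structure makes (2) unnecessary. The answer depends on the ordering cone. Suppose that $H$ is the Bregman distance $D$ of a continuous strictly convex function $h$, and keep the completeness and error assumptions (B and C below). We prove the following.

1. If $C$ is polyhedral, both methods converge on every semialgebraic problem, and more generally on every tame problem in the sense of Section 3. Neither $h$ nor $d$ has to be semialgebraic (Theorem 4.1(a)).
2. For every nonpolyhedral semialgebraic $C$, the exact method can diverge, for a suitable $d$, with a linear objective on a compact semialgebraic set (Theorem 5.1).
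3. For $d=D$, both methods also converge on tame problems ordered by the second-order cone (Theorem 4.1(b)).
4. For $d=D$ and the semidefinite order, the exact method can diverge although $\Omega$ is a spectrahedron, $F$ is piecewise linear and $h$ is semialgebraic (Theorem 5.2).

Thus, **among semialgebraic ordering cones, the sensing condition can be dropped for all semialgebraic problems and all such distances exactly when the cone is polyhedral.** The positive part covers, for instance, finitely many convex semialgebraic objectives on the semidefinite cone with the von Neumann entropy.

Strict convexity of $h$ on the closed set cannot be omitted, even for a scalar linear objective (Bolte and Pauwels, 2022; see also Li and Wei, 2026).

Section 2 contains the preliminaries. Section 3 states the assumptions and proves a contraction property of sublevel sets, which takes the place of (2). Section 4 proves convergence, and Section 5 constructs the divergent sequences.

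## 2 Preliminaries

### 2.1 Proximal distances

**Definition 2.1** *A **kernel** on $\Omega$ is a continuous strictly convex function $h:\Omega\to\mathbb R$ that is differentiable on $S$. Its Bregman distance is*
$$D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad x\in\Omega,\ y\in S.$$
*The kernel is **steep** if $\|\nabla h(y)\|\to\infty$ as $y$ approaches any boundary point.*

Steepness is equivalent to having directional derivative $-\infty$ from each boundary point towards each interior point (Rockafellar, 1970; Lemma 26.2). In that case, a minimizer of $h$ plus a linear function on an affine section of $\Omega$ that meets $S$ belongs to $S$.

The difference $D(\cdot,y)-D(\cdot,z)$ is affine. It satisfies the identity of Chen and Teboulle (1993),
$$\langle\nabla h(z)-\nabla h(y),x-z\rangle=D(x,y)-D(x,z)-D(z,y).\tag{3}$$

Following Auslender and Teboulle (2006), a function $d\ge0$ is a *proximal distance* if, for each $y\in S$, the function $d(\cdot,y)$ is proper, lower semicontinuous, convex, coercive and $C^1$ on $S$, has domain in $\Omega$, is subdifferentiable exactly on $S$, and vanishes at $y$.

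**Definition 2.2** *A pair $(d,h)$ of a proximal distance and a kernel is **admissible** if $D(x,\cdot)$ has bounded sublevel sets for each $x\in\Omega$, and*
$$\langle\nabla_1d(z,y),x-z\rangle\le D(x,y)-D(x,z)\qquad(x\in\Omega,\ y,z\in S).\tag{4}$$

In the notation of Villacorta and Oliveira, this says that $(d,D)\in\mathcal F(\Omega)$. No sensing condition is included.

**Lemma 2.1** *If $\{y^k\}\subset S$ is bounded and $D(x,y^k)\to0$, then $y^k\to x$.*

**Proof.** Since $D(\frac{x+y}2,y)\ge0$, we have $D(x,y)\ge h(x)+h(y)-2h(\frac{x+y}2)$. Continuity and strict convexity exclude every cluster point other than $x$. □

### 2.2 Definable sets

An o-minimal structure on the real field is a class of sets, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if each definable function of one variable grows at most polynomially at infinity. The semialgebraic sets form such a structure, and so do the globally subanalytic sets.

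**Lemma 2.2** [Miller, 1994; van den Dries and Miller, 1996, Section 4] *In a polynomially bounded o-minimal structure:*

(i) *every definable family of nonempty sets has a definable selection;*

(ii) *if $g(\pi,\tau)$ is a definable real function, there is a finite set $\mathcal E\subset\mathbb R$ such that, for each parameter $\pi$, either $g(\pi,\tau)=0$ for all small $\tau>0$, or $g(\pi,\tau)\sim c\tau^a$ as $\tau\downarrow0$, with $c\ne0$ and $a\in\mathcal E$.*

We call $a$ the *order* of the germ $g(\pi,\cdot)$.

**Lemma 2.3** *Let $W\subset\mathbb R^n$ be a subspace. Let $x(\tau)$ be a curve, definable in such a structure, with $\langle p,x(\tau)\rangle\to0$ as $\tau\downarrow0$ for all $p\in W$. Let $p(\tau)\in W$ satisfy $\langle p(\tau),x(\tau)\rangle\neq0$. Then there are $\tau_j\downarrow0$ and $N_j>0$ such that*
$$N_j^{-1}\langle p(\tau_j),x(L\tau_j)\rangle\to P(L)\qquad\text{for every }L>0.$$
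*Here $P$ is a nonzero linear combination of powers $L^a$, whose exponents are orders of germs $\langle p,x(\cdot)\rangle$ with $p\in W$. These exponents are positive, so $P$ is unbounded.*

**Proof.** These germs form a finite-dimensional space. Germs of distinct orders are linearly independent, so only finitely many orders $a_i$ occur. They are positive because the germs tend to zero.

Choose $g_i\sim\tau^{a_i}$ in this space. Subtracting a suitable multiple of one $g_i$ from a nonzero germ raises its order or gives zero. Hence the $g_i$ form a basis. There are therefore linear forms $c_i$ and $\tau_0>0$ with
$$\langle p,x(\tau)\rangle=\sum_i c_i(p)g_i(\tau)\qquad(p\in W,\ 0<\tau<\tau_0).$$
Put $N(\tau)=\max_i|c_i(p(\tau))|\tau^{a_i}>0$. Along some sequence $\tau_j\downarrow0$, the numbers $c_i(p(\tau))\tau^{a_i}/N(\tau)$ have limits $\gamma_i$, not all zero. Take $N_j=N(\tau_j)$ and $P(L)=\sum_i\gamma_iL^{a_i}$. □

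## 3 The problem

### 3.1 Assumptions and basic estimates

Let $(d,h)$ be admissible. The exact method (EIPM) is (1), started at $x^0\in S$. The inexact method (IIPM) uses unit vectors $z_k\in C^*$, sets $\alpha_k=\beta_k\langle e_k,z_k\rangle\in(0,\tilde\beta]$, and accepts any $x^{k+1}\in S\cap\Omega_k$ with
$$w^{k+1}-\alpha_k\nabla_1d(x^{k+1},x^k)\in\partial_{\varepsilon_k}\big(\langle F(\cdot),z_k\rangle+I_{\Omega_k}\big)(x^{k+1}).\tag{5}$$
Here $I_{\Omega_k}$ is the indicator function, $\partial_{\varepsilon_k}$ is the $\varepsilon_k$-subdifferential, and $w^{k+1}$ is an error.

The weakly efficient points of a convex vector problem are exactly the minimizers of its scalarizations by $C^*\setminus\{0\}$ (Luc, 1989). Thus every exact step satisfies (5) for some $z_k$, with $w^{k+1}=0$ and $\varepsilon_k=0$.

**Assumption A** $F$ is finite on $\Omega$, and $\langle F(\cdot),z\rangle$ is convex and lower semicontinuous there for all $z\in C^*$.

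**Assumption B** The set $E=\bigcap_k\Omega_k$ is nonempty.

**Assumption C** (for IIPM only) The numbers $\delta_k=\max\{\|w^{k+1}\|,\varepsilon_k\}/\alpha_k$ are summable. For each $x\in\Omega$ there is $c_x$ such that $\|x-y\|\le c_x(1+D(x,y))$ for all $y\in S$.

These follow from the corresponding assumptions of Villacorta and Oliveira. The last one goes back to Kaplan and Tichatschke (2004). Assumption B holds whenever $\Omega_0$ is bounded.

We call VOP **tame** if, for every closed ball $B$, the graph of $F$ over $\Omega\cap B$ is definable in a polynomially bounded o-minimal structure. This includes semialgebraic problems, and continuous subanalytic objectives on subanalytic sets.

The next estimates are essentially those of Villacorta and Oliveira (2009; Propositions 4.1 and 5.1).

**Proposition 3.1** *Under Assumptions A–C, the sequence $\{x^k\}$ lies in $X=\Omega\cap B$ for some closed ball $B$, and its cluster points are weakly efficient. There is a summable sequence $\gamma_k\ge0$ with*
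$$D(x,x^{k+1})\le D(x,x^k)+\gamma_k\qquad(x\in X\cap\Omega_{k+1}).\tag{6}$$
*If $d=D$, then also $D(x^{k+1},x^k)\to0$.*

**Proof.** By (4) and (5), every $x\in\Omega_{k+1}$ satisfies
$$0\le\frac{\langle F(x^{k+1})-F(x),z_k\rangle}{\alpha_k}\le D(x,x^k)-D(x,x^{k+1})+\delta_k(1+\|x-x^{k+1}\|),\tag{7}$$
with $\delta_k=0$ for EIPM. For $x\in E$ this gives
$$(1-c_x\delta_k)D(x,x^{k+1})\le D(x,x^k)+(1+c_x)\delta_k.$$
Hence $D(x,x^k)$ is bounded, and so is $\{x^k\}$. Now (6) follows with $\gamma_k=\delta_k(1+\operatorname{diam}X)$.

For $x\in E$ the right side of (7) is summable. If $d=D$, identity (3) lets us subtract $D(x^{k+1},x^k)$ from it, so these terms are summable too.

Finally, a cluster point $\hat x$ belongs to $E$, because the sets $\Omega_k$ are closed and decreasing. If $F(x)\prec F(\hat x)$, then $x\in E$ and the middle term of (7) is bounded below by a positive constant. This contradicts summability. □

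### 3.2 Contraction of sublevel sets

Let VOP be tame and $C$ semialgebraic, and keep Assumptions A–C. The sequence $F(x^k)$ is decreasing and bounded below. Since $C$ is closed and pointed, it has a limit $F_\infty$. Put
$$y^k=F(x^k)-F_\infty\in C,\qquad A(y)=\{x\in X:F(x)\preceq F_\infty+y\}\quad(y\in C).$$
The sets $A(y)$ are compact and convex, increase with $y$, and form a definable family. The set $A(0)$ contains every cluster point of $\{x^k\}$. By lower semicontinuity, every neighbourhood of $A(0)$ contains $A(y)$ for all small $y$.

Translate so that $0\in A(0)$, and let $V$ be the linear span of $A(0)$.

**Definition 3.1** *Let $\eta>0$ and $\Lambda\ge1$. A point $y\in C$ is **$(\eta,\Lambda)$-contracting** if*
$$\max_{x\in A(y)}|\langle p,x\rangle|\le\eta\max_{x\in A(\Lambda y)}|\langle p,x\rangle|\qquad\text{for all }p\in V^\perp.$$

Uniformity in $p$ is essential, because the sets $A(y)$ may shrink at very different rates in different directions. Monotonicity gives a comparison rule:
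$$\text{if }y\preceq y'\preceq Ky\text{ and }y'\text{ is }(\eta,\Lambda)\text{-contracting, then }y\text{ is }(\eta,K\Lambda)\text{-contracting.}\tag{8}$$

**Proposition 3.2** *Let $C'\subset C$ be a finitely generated cone. For every $\eta>0$ there is $\Lambda$ such that all sufficiently small $y\in C'$ are $(\eta,\Lambda)$-contracting.*

**Proof.** Let $c_1,\dots,c_q$ generate $C'$, and suppose the assertion fails. For each $\tau\in(0,1)$ there are then a point $y(\tau)=\sum_i y_i(\tau)c_i$ of norm at most $\tau$, with $y_i(\tau)\ge0$, and points $x(\tau)\in A(y(\tau))$ and $p(\tau)\in V^\perp$, such that
$$|\langle p(\tau),x(\tau)\rangle|>\eta\max_{x\in A(y(\tau)/\tau)}|\langle p(\tau),x\rangle|.\tag{9}$$
Choose these data definably. Each $y_i$ either vanishes near zero or is asymptotic to a multiple of a power. Hence, for fixed $L>0$ and small $\tau$,
$$y_i(L\tau)\le y_i(\tau)/\tau\qquad(i=1,\dots,q).$$
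It follows that $x(L\tau)\in A(y(\tau)/\tau)$. Insert this point in (9) and apply Lemma 2.3 with $W=V^\perp$. We get $\eta|P(L)|\le|P(1)|$ for all $L>0$, although $P$ is unbounded. □

For the second-order cone we prove contraction at suitable points of the path of objective values.

**Proposition 3.3** *Let $C=\{(R,v)\in\mathbb R\times\mathbb R^{m-1}:\|v\|\le R\}$. For every $\eta>0$ there is $\Lambda$ such that infinitely many of the segments $[y^k,y^{k+1}]$ contain an $(\eta,\Lambda)$-contracting point.*

**Proof.** *Step 1: one constant works on all rays.* We claim that there is $\Lambda_0$ such that, for each $y\in C$, the point $\tau y$ is $(\eta,\Lambda_0)$-contracting for all small $\tau$.

Call $(y,\Lambda)$ bad if $\tau y$ fails to be $(\eta,\Lambda)$-contracting for arbitrarily small $\tau$. By o-minimality it then fails for all small $\tau$. Choose witnesses $x\in A(\tau y)$ and $p\in V^\perp$ of this failure, definably in $(y,\Lambda,\tau)$.

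By Lemma 2.2(ii), the orders of the germs $\langle p',x(y,\Lambda,\cdot)\rangle$, over all bad pairs and all $p'\in V^\perp$, form a finite set of positive numbers. Let $\mathcal P$ be the span of the corresponding powers. For $L\le\Lambda$ we have $x(y,\Lambda,L\tau)\in A(\Lambda\tau y)$. So Lemma 2.3 gives, for each bad pair, a nonzero $P\in\mathcal P$ with
$$\eta|P(L)|\le|P(1)|\qquad(0<L\le\Lambda).$$
If bad pairs existed with $\Lambda\to\infty$, normalizing these functions and passing to a limit would give a bounded nonzero element of $\mathcal P$. This is impossible, and the claim follows.

*Step 2: points far from the boundary.* Write $y=R(1,\xi)$ and $\epsilon=1-\|\xi\|^2$. For $\delta\in(0,1)$, let $r(\delta)$ be the supremum of the $r\le1$ such that all points with $\epsilon\ge\delta$ and $0<R<r$ are $(\eta,4\Lambda_0)$-contracting.

If $\|\xi_0\|<1$, then $(1,\xi)\preceq2(1,\xi_0)\preceq4(1,\xi)$ for $\xi$ near $\xi_0$. Step 1, (8) and compactness therefore give $r(\delta)>0$. Since $r$ is definable, there is $N>0$ with $r(\delta)>\delta^N$ for small $\delta$. Thus $y$ is $(\eta,4\Lambda_0)$-contracting whenever $R$ is small and $\epsilon\ge R^{1/N}$.

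*Step 3: paths close to the boundary.* The origin is contracting, so assume $y^k\ne0$ for all $k$. Parametrize the polygonal path through the $y^k$ as $y(s)=e^{-s}(1,\xi(s))$, with $s\to\infty$. By Step 2 we may assume that $\epsilon(s)<e^{-2as}$ for large $s$, where $a=1/(2N)$.

Then $\epsilon(s)e^{as}\to0$, so there are arbitrarily large $s$ with
$$\epsilon(s')\le\epsilon(s)e^{-a(s'-s)}\qquad\text{for all }s'\ge s.$$
Fix such an $s$. Since $-\dot y\in C$, we have $\|\xi-\dot\xi\|\le1$ almost everywhere, that is, $\|\dot\xi\|^2\le\epsilon-\dot\epsilon$. Hence
$$\int_{s+l}^{s+l+1}\|\dot\xi\|^2\le2\epsilon(s)e^{-al}\qquad(l=0,1,\dots).$$
By the Cauchy–Schwarz inequality, $\xi$ converges to a unit vector $\xi_\infty$, and $\|\xi(s)-\xi_\infty\|^2\le K\epsilon(s)$, where $K$ depends only on $a$.

Put $y'=e^{-s}(1+\epsilon(s),\xi_\infty)$. The vectors $(1,-\zeta)$ with $\|\zeta\|=1$ generate $C^*$. Their inner products with $e^sy(s)$ and $e^sy'$ are, respectively,
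$$\tfrac12\big(\|\zeta-\xi(s)\|^2+\epsilon(s)\big)\qquad\text{and}\qquad\tfrac12\|\zeta-\xi_\infty\|^2+\epsilon(s).$$
Each is at most $K_1$ times the other, with $K_1$ depending only on $K$. So $y(s)\preceq K_1y'\preceq K_1^2y(s)$.

The point $K_1y'$ lies in the fixed cone generated by $(1,\xi_\infty)$ and $(1,0)$, and tends to zero as $s\to\infty$. Proposition 3.2 and (8) finish the proof. □

## 4 Convergence of the exact and inexact methods

**Theorem 4.1** *Let VOP be tame, let $(d,h)$ be admissible, and let $\{x^k\}$ be generated by EIPM or IIPM under Assumptions A–C. Suppose that either*

(a) *$C$ is polyhedral, or*

(b) *$C$ is the second-order cone and $d=D$.*

*Then $x^k$ converges to a weakly efficient point $x^*$, and $D(x^*,x^k)\to0$.*

**Proof.** We use the notation of Section 3. By (6), $D(x,x^k)$ converges for every $x\in A(0)$. Hence the affine functions $D(\cdot,x^k)-h$ converge on $V$, uniformly on bounded sets. It follows that
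$$\psi(x)=\lim_kD(x,x^k)$$
is continuous on $A(0)$, and that $M=\sup_k\max_{A(0)}D(\cdot,x^k)$ is finite. By Lemma 2.1 and Proposition 3.1, it suffices to show that $\min_{A(0)}\psi=0$.

For $l<k$, let $G_{l,k}$ be the affine function on $\mathbb R^n$ that equals $D(\cdot,x^k)-D(\cdot,x^l)$ on $\Omega$. Let $\pi$ be the orthogonal projection onto $V$. Then
$$\rho_l:=\sum_{k\ge l}\gamma_k+\sup_{k>l}\max_{x\in X}|G_{l,k}(\pi x)|\longrightarrow0.$$

Fix $\eta>0$. There are $\Lambda$ and infinitely many $k$ for which we can find $k'\in\{k,k+1\}$ and an $(\eta,\Lambda)$-contracting point $y$ with
$$y^{k'}\preceq y\preceq y^k.$$
In case (a), use Proposition 3.2 with $k'=k$. In case (b), use Proposition 3.3 with $k'=k+1$. In both cases $D(x^{k'},x^k)\to0$. Passing to a subsequence of these indices, assume that $x^{k'}\to\hat x\in A(0)$.

Fix $l$ with $2\Lambda\rho_l\le1$. We bound $G=G_{l,k}$ on $A(\Lambda y^k)$ from both sides.

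Let $x\in A(\Lambda y^k)$. By $C$-convexity, $x/\Lambda\in A(y^k)\subset\Omega_k$. Summing (6) gives $G(x/\Lambda)\le\rho_l$, and therefore
$$G(x)=\Lambda G(x/\Lambda)-(\Lambda-1)G(0)\le2\Lambda\rho_l\le1.$$
On the other hand, $D(\cdot,x^l)$ is continuous and the compact sets $A(\Lambda y^k)$ decrease to $A(0)$. So for large $k$,
$$G(x)\ge-D(x,x^l)\ge-M-1.$$

Write $G(x)=G(\pi x)+\langle p,x\rangle$ with $p\in V^\perp$. The two bounds show that $|\langle p,x\rangle|\le M+2$ on $A(\Lambda y^k)$, which contains $A(\Lambda y)$. Since $y$ is contracting and $x^{k'}\in A(y)$, we obtain $|\langle p,x^{k'}\rangle|\le\eta(M+2)$. Consequently
$$D(x^{k'},x^l)-D(x^{k'},x^k)=-G(x^{k'})\le\rho_l+\eta(M+2).$$
Let $k\to\infty$ along the chosen indices, and then let $l\to\infty$. This gives $\psi(\hat x)\le\eta(M+2)$. Since $\eta$ is arbitrary, $\min\psi=0$. □

There is one further case in which neither the cone nor the set matters. It parallels the relation between proximal iterates and central paths for scalar linear objectives (Iusem et al., 1999).

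**Proposition 4.1** *If $F$ is affine, $(D,h)$ is admissible and Assumption B holds, then EIPM with $d=D$ converges, for every $\Omega$ and $C$.*

**Proof.** The point $x^{k+1}$ minimizes $D(\cdot,x^k)$ on $\Omega_{k+1}$, since a point with a smaller value would strictly dominate it in (1). Let $L$ be the linear part of $F$. As $x^{k+1}\in S$, we get
$$\langle\nabla h(x^{k+1})-\nabla h(x^k),v\rangle\ge0\qquad\text{whenever }Lv\preceq0.$$
Let $\hat x\in E$ be a cluster point. Take $v=\hat x-x^j$ and sum over $k<j$. By (3),
$$D(\hat x,x^j)\le D(\hat x,x^0)-D(x^j,x^0).$$
The right side tends to zero along a subsequence. The left side is nonincreasing by (7), so Lemma 2.1 applies. □

## 5 Divergence for nonpolyhedral ordering cones

Both constructions use the following test, with a fixed unit vector $e_k=e\in\operatorname{int}C$. Suppose that $x^{k+1}\in S$ and $\mu\in C^*\setminus\{0\}$ satisfy
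$$F(x^{k+1})\preceq F(x^k),\qquad-\nabla_1d(x^{k+1},x^k)\in\partial\langle\mu,F(\cdot)\rangle(x^{k+1}).\tag{10}$$
Then $x^{k+1}$ minimizes $\langle\mu,F(\cdot)\rangle+d(\cdot,x^k)$ on $\Omega_k$. It is therefore a valid step of EIPM with $\beta_k=1/\langle\mu,e\rangle$.

### 5.1 Every nonpolyhedral semialgebraic cone

**Theorem 5.1** *Let $C\subset\mathbb R^m$ be semialgebraic and nonpolyhedral, and let $F(t,u)=u$ on $\mathbb R\times\mathbb R^m$. There is a compact convex semialgebraic set $\Omega$, with nonempty interior, that has the following property. For every steep kernel $h$ on $\Omega$ there is an admissible pair $(d,h)$, with $d-D$ of class $C^\infty$, for which EIPM generates a nonconvergent sequence with $\beta_k\to0$.*

**Proof.** *Step 1: the set.* Fix $e^*\in\operatorname{int}C^*$. The base $\{u\in C:\langle e^*,u\rangle=1\}$ is compact and is not a polytope. Its exposed points are dense in its extreme points (Rockafellar, 1970; Theorem 18.6), so they form an infinite semialgebraic set. This set contains a continuous injective semialgebraic arc $c(\theta)$, $0\le\theta\le1$.

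Choose $z_\theta\in C^*$ with $C\cap z_\theta^\perp=\mathbb R_+c(\theta)$. Take a closed ball $Q\subset\operatorname{int}C$ of positive radius, and define
$$\Omega=\operatorname{conv}\Big(\{(\theta,\theta(1-\theta)c(\theta)):0\le\theta\le1\}\cup(\{\tfrac12\}\times Q)\Big)\subset[0,1]\times C.$$
The function $s(t,u)=\langle e^*,u\rangle$ is nonnegative on $\Omega$ and vanishes exactly on $J=[0,1]\times\{0\}$. For $0<\theta<1$, the part of $\Omega$ where $\langle z_\theta,u\rangle=0$ is the triangle
$$T_\theta=\big\{(t,r\theta(1-\theta)c(\theta)):(t,r)\in\operatorname{conv}\{(0,0),(1,0),(\theta,1)\}\big\}.$$

Adding an affine function to $h$ does not change $D$. We may thus assume that $\psi(t)=h(t,0)$ has minimum value $1$, attained at a point $\bar t\in(0,1)$ where $\psi$ is differentiable.

Put $\varphi_0(t)=1-t$ and $\varphi_1(t)=t$. For $\sigma\ge0$, the largest multiple of $\varphi_i$ lying below $\psi+\sigma$ touches it at a unique point $t_i(\sigma)$. By uniqueness and compactness, this point is continuous in $\sigma$. The signs of the slopes, together with $\psi'(\bar t)=0$, give
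$$t_0(\sigma)<\bar t<t_1(\sigma).$$

For $q\in\mathbb R^m$, let $\sigma(q)$ be the maximum of $\langle q,u\rangle-h(t,u)$ on $\Omega$, attained at $x(q)\in S$. Then $\nabla h(x(q))=(0,q)$, and
$$D((t,0),x(q))=\psi(t)+\sigma(q).\tag{11}$$

*Step 2: candidates for the next iterate.* Suppose that the current iterate is $y=x(q)$, with $\sigma=\sigma(q)>0$, and fix $i\in\{0,1\}$. Let $\lambda=\kappa\varphi_i$ touch $\psi+\sigma/2$ from below at $t^*=t_i(\sigma/2)$. Put $M=\lambda(t^*)>0$.

We claim that there are $q_j=c_je^*-z'_j$, with $z'_j\in C^*$, such that $x_j=x(q_j)$ satisfies
$$x_j\to(t^*,0),\qquad\sigma(q_j)\to\sigma/2,\qquad c_js(x_j)\to M.\tag{12}$$
Consider the vectors $\frac{\kappa}{\theta(1-\theta)}e^*-Kz_\theta$. As $K\to\infty$, the corresponding maximum and maximizer converge to those of $\kappa r-h$ on $T_\theta$. As $\theta\to i$, these converge, in the coordinates $(t,r)$, to those of $\kappa r-\psi(t)$ on
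$$\{(t,r):0\le t\le1,\ 0\le r\le\varphi_i(t)\}.$$
This last maximum is $\sigma/2$, attained only at $(t^*,\varphi_i(t^*))$. A diagonal choice proves (12).

*Step 3: modifying the distance.* Put $\delta=\sigma/14$ and $\Psi=D(\cdot,y)$. Regard $\lambda$ as a nonnegative affine function on $\Omega$. By (11), $\Psi\ge\lambda+7\delta$ on $J$.

Take an integer $N\ge M/(5\delta)$. Starting with $\lambda_0=0$, define successively
$$Y_l=\{x\in\Omega:\Psi(x)\le6\delta+\max_{0\le l'<l}\lambda_{l'}(x)\},\qquad\lambda_l=\lambda+K_ls.$$
Each $Y_l$ is compact, contains $y$, and is disjoint from $J$. For $l\le N$ we can therefore choose $K_l$ so that $K_ls\ge M+5\delta$ on $Y_l$. For large $j$, the number
$$K=(M+2\delta)/s(x_j)$$
likewise satisfies $Ks\ge M+5\delta$ on $Y_{N+1}$.

Let $\omega$ be a smooth convex function with $\omega=0$ on $(-\infty,0]$ and $\omega'=1$ on $[\delta,\infty)$. Then $0\le\omega'\le1$ and $\omega(\tau)\ge\tau-\delta$. Set
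$$b_0=\frac1N\sum_{l=1}^N\omega(M-\lambda_l),\qquad b=b_0+\omega(M+4\delta-Ks-b_0).$$
The function $(a,a')\mapsto a+\omega(a'-a)$ is convex and nondecreasing in $a$. Hence $b$ is convex. It is also smooth and nonnegative, and it vanishes near $y$. We claim that
$$\langle\nabla b(z),x-z\rangle\le\max\{0,\Psi(z)-\delta\}\qquad(x,z\in\Omega).\tag{13}$$

The vector $\nabla b(z)$ is a convex combination of $\nabla b_0(z)$ and $-K\nabla s$. We treat these in turn. Since $\lambda_l(x)\ge0$,
$$\langle\nabla b_0(z),x-z\rangle\le\frac1N\sum_{1\le l\le N:\ \lambda_l(z)<M}\lambda_l(z).$$
Suppose the sum is nonempty, and let $l$ be its largest index. Then $z\notin Y_l$, so $0\le\lambda_{l'}(z)<\Psi(z)-6\delta$ for $0\le l'<l$. The right side is thus at most
$$\Psi(z)-6\delta+M/N\le\Psi(z)-\delta.$$

If $-K\nabla s$ has positive weight, then $Ks(z)<M+4\delta-b_0(z)$. In particular $z\notin Y_{N+1}$, and so
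$$b_0(z)\ge M-\delta-(\Psi(z)-6\delta).$$
It follows that $\langle-K\nabla s,x-z\rangle\le Ks(z)<\Psi(z)-\delta$. This proves (13).

*Step 4: the step is valid.* By (12), $b_0(x_j)\to0$. For large $j$, the argument of the outer $\omega$ at $x_j$ is $2\delta-b_0(x_j)\ge\delta$. Hence $\nabla b(x_j)=-K(0,e^*)$, and
$$-\nabla(\Psi+b)(x_j)=(0,\mu_j),\qquad\mu_j=q+z'_j+(K-c_j)e^*.$$
Since $(K-c_j)s(x_j)\to2\delta$, we have $K-c_j\to\infty$. Thus $\mu_j\in C^*$ eventually, and $\langle\mu_j,e\rangle\to\infty$. Also $F(y)\in\operatorname{int}C$ and $F(x_j)\to0$, so $F(x_j)\preceq F(y)$ eventually. For large $j$, the point $x_j$ therefore passes the test (10) with $d(\cdot,y)=\Psi+b$.

*Step 5: iteration.* Start with $q$ a multiple of $e^*$ large enough that $\sigma(q)>0$. Repeat Steps 2–4, alternating $i=0$ and $i=1$. Choose $j$ each time so large that the positive numbers $\sigma$, the parameters $\beta_k$, and the errors $\|x_j-(t^*,0)\|$ tend to zero, and that $s(x^k)$ decreases strictly. The resulting sequence has the two distinct cluster points $(t_0(0),0)$ and $(t_1(0),0)$.

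Let $b^{(k)}$ be the function $b$ constructed at $x^k$. For $y$ in a small neighbourhood of $x^k$, we have $b^{(k)}(y)=0$ and $|D(\cdot,y)-D(\cdot,x^k)|\le\delta$ on $\Omega$, with the $\delta$ of that step. Take these neighbourhoods disjoint and locally finite in $S$. Choose smooth cutoffs $0\le\chi_k\le1$ supported in them, with $\chi_k(x^k)=1$, and put
$$d(z,y)=D(z,y)+\sum_k\chi_k(y)b^{(k)}(z)\qquad(z\in\Omega,\ y\in S).$$
Extended by $+\infty$, this is a proximal distance. It satisfies (4) by (3) and (13). □

Steep kernels exist on every compact convex $\Omega\subset\mathbb R^n$ with nonempty interior. Indeed, let $v(x)$ be the volume of the polar of $\Omega-x$, as in the universal barrier of Nesterov and Nemirovskii (1994). It is smooth on $S$ and tends to infinity at the boundary. In polar coordinates, $v^{-1/n}$ is a multiple of a power mean, with exponent $-n$, of positive affine functions. It is therefore concave, and $\|x\|^2-v(x)^{-1/(2n)}$ extends to a steep kernel.

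Theorems 4.1(a) and 5.1 now give the characterization.

**Corollary 5.1** *For a semialgebraic ordering cone $C$, the following are equivalent.*

(i) *$C$ is polyhedral.*

(ii) *Under Assumptions A–C, EIPM and IIPM converge for all tame problems and all admissible pairs.*

(iii) *EIPM converges for all linear objectives on compact convex semialgebraic sets and all admissible pairs.*

### 5.2 The Bregman distance itself and the semidefinite order

The distance $d$ in Theorem 5.1 was built along the sequence. The next example needs no such freedom. Write $\mathbb S^r_+$ for the cone of positive semidefinite matrices of order $r$.

**Theorem 5.2** *For $C=\mathbb S^{10}_+$ there are a spectrahedron $\Omega$, a piecewise linear $C$-convex map $F$, and a strongly convex steep semialgebraic kernel $h$ with the following property. EIPM with $d=D$ generates a nonconvergent sequence, with $\beta_k\to0$ and with $\Omega_0$ compact.*

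**Proof.** *Step 1: the data.* The main variables are $t\in\mathbb R$ and $u^0,u^1\in\mathbb R^3$. With $t_{(1)}=t$ and $t_{(2)}=1-t$, impose
$$M_l=\begin{pmatrix}t_{(l)}&u^0_l&u^1_l\\u^0_l&u^0_3&0\\u^1_l&0&u^1_3\end{pmatrix}\in\mathbb S^3_+\qquad(l=1,2).$$
The auxiliary variables are $B^i\in\mathbb S^3_+$ and $a^i,b^i\ge0$, for $i=0,1$. These constraints define $\Omega$. Put
$$U^i=\begin{pmatrix}B^i&u^i\\(u^i)^T&b^i\end{pmatrix},\qquad f^i=a^i+\max\{0,a^i-u^i_1\},\qquad F=\operatorname{diag}(U^0,U^1,f^0,f^1).$$
This map is $C$-convex. An upper bound on $F$ bounds $B^i$, $a^i$ and $b^i$, and then also $u^i$. Since $t\in[0,1]$, every sublevel set is compact.

The kernel is
$$h=h_0+\sum_{Y\in\{B^i,a^i,b^i:\ i=0,1\}}\operatorname{tr}\big(\tfrac12Y^2-Y^{1/4}\big),$$
where
$$h_0=\tfrac12\big(t^2+\|u^0\|^2+\|u^1\|^2\big)-(\det M_1)^{1/4}-(\det M_2)^{1/4}.$$
The functions $\det^{1/3}$ on $\mathbb S^3_+$ and $\operatorname{tr}Y^{1/4}$ are concave, so $h$ is strongly convex. The fractional powers give infinite inward slopes at every boundary point, so $h$ is steep. Thus $(D,h)$ is admissible.

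The gradient of an auxiliary term is $-\phi(Y)$, where $\phi(s)=\frac14s^{-3/4}-s$ is applied to the eigenvalues. This function is strictly decreasing and tends to infinity at zero.

*Step 2: the main variables.* Put
$$\tau_k=\tfrac12+\tfrac14\sin\log(k+1),\qquad v_k=\big(\theta_k\sqrt{\tau_k},\ \theta_k\sqrt{1-\tau_k},\ \theta_k^2\big).$$
The numbers $\theta_k>0$ will be chosen successively, with $\|v_k\|^2\le2^{-k}$. The sequence $\tau_k$ does not converge, and $\sum_k(\tau_k-\tau_{k-1})^2\le1$. Hence
$$\sum_{l=1}^k\tau_{l-1}(\tau_l-\tau_{l-1})=\tfrac12(\tau_k^2-\tau_0^2)-\tfrac12\sum_{l=1}^k(\tau_l-\tau_{l-1})^2\ge-1.\tag{14}$$

At $x^k$, with $i=k\bmod2$, we maintain
$$\partial_th_0=0,\qquad u^i=r'_kv_k,\quad0<r'_k<\tfrac12,\qquad c_k:=\langle\nabla_{u^i}h_0,v_k\rangle\ge3.\tag{15}$$
To start, take $\theta_0=\frac12$ and minimize $h_0-7(r+r')$ over the feasible points with $u^0=r'v_0$ and $u^1=rv_0$. The minimizer is interior, and symmetry gives $r=r'<\frac12$. Thus (15) holds with $c_0=7$.

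Let $k\ge1$, $i=k\bmod2$ and $j=1-i$. Restrict to the section $u^j=rv_{k-1}$, $u^i=r'v_k$. Feasibility there means that $r,r',s_1,s_2\ge0$, where
$$s_1=t-r\tau_{k-1}-r'\tau_k,\qquad s_2=1-t-r(1-\tau_{k-1})-r'(1-\tau_k).$$
These four numbers sum to one. On this section
$$h_0=\tfrac12\big(t^2+r^2\|v_{k-1}\|^2+r'^2\|v_k\|^2\big)-\Pi,$$
with
$$\Pi=(\theta_{k-1}\theta_k)^{1/2}(rr')^{1/4}\big(s_1^{1/4}+s_2^{1/4}\big)\le2\theta_k^{1/2}.$$
Fix $r'=r'_k=\theta_k^{2/5}$. Let $(t,r)$ minimize $h_0-c_{k-1}r$ on the remaining triangle. This interior point gives the main variables of $x^k$.

Compare it with the vertex $\bar r=1-r'$, $\bar t=\bar r\tau_{k-1}+r'\tau_k$, at which $\Pi=0$. Throughout the triangle $|t-\bar t|\le\bar r-r$. Minimality therefore gives
$$(c_{k-1}-2)(\bar r-r)\le\Pi.$$
Hence $r\to1$ and $t\to\tau_{k-1}$ as $\theta_k\to0$.

Regard $\Pi$ as a function of $(r,r',s_1,s_2)$, and let $m_l=\partial\Pi/\partial s_l$. The two optimality conditions and the definition of $c_k$ read
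$$\begin{aligned}t&=m_1-m_2,\\c_{k-1}&=r\|v_{k-1}\|^2-\Pi/(4r)+m_1\tau_{k-1}+m_2(1-\tau_{k-1}),\\c_k&=r'\|v_k\|^2-\Pi/(4r')+m_1\tau_k+m_2(1-\tau_k).\end{aligned}$$
Since $\Pi/r'\le2\theta_k^{1/10}$, subtraction gives
$$c_k\to c_{k-1}+\tau_{k-1}(\tau_k-\tau_{k-1})-\|v_{k-1}\|^2\qquad(\theta_k\to0).\tag{16}$$
Take $\theta_k$ so small that $r'<\frac12<r$, that $|t-\tau_{k-1}|\le2^{-k}$, and that the error in (16) is at most $2^{-k}$. By (14),
$$c_k\ge7-1-2-1=3.$$
This preserves (15), and shows that the $t$-coordinate of $x^k$ does not converge.

For $l=0,1$, put $g^l=\nabla_{u^l}h_0(x^{k-1})-\nabla_{u^l}h_0(x^k)$. Then $G^j:=g^j$ is orthogonal to $v_{k-1}$. Moreover $\langle g^i,v_k\rangle=-c_k+o(1)$ as $\theta_k\to0$. So for small $\theta_k$ we can write
$$g^i=G^i-\nu(1,0,0),\qquad G^i\perp v_k,\qquad0<\nu=O(\theta_k^{-1}).\tag{17}$$

It remains to choose the auxiliary variables so that the step from $x^{k-1}$ to $x^k$ satisfies (10), with a block diagonal $\mu$. For these variables and for $U^l$, a subscript denotes the iteration.

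*Step 3: the scalar blocks.* Initially take $a^l=u^l_1$ for both $l$. At step $k$, leave $a^j$ unchanged and set
$$a^i_k=u^i_1=\theta_k^{7/5}\sqrt{\tau_k}.$$
The coordinate $u^j_1$ increases in this step, because $r>r'_{k-1}$. Thus $a^l\le u^l_1$ and $f^l=a^l$ at every iterate. For small $\theta_k$, both scalar objectives are nonincreasing.

The number $\Delta=\phi(a^i_k)-\phi(a^i_{k-1})$ grows like $\theta_k^{-21/20}$. By (17), $\Delta\ge2\nu$ for small $\theta_k$. Give $f^j$ the weight zero and $f^i$ the weight $\Delta-\nu$.

The subgradients of $f^i$ at $x^k$, in the coordinates $(a^i,u^i_1)$, are $(1+\xi,-\xi)$ with $0\le\xi\le1$. With $\xi=\nu/(\Delta-\nu)$, the weighted subgradient is $(\Delta,-\nu)$.

*Step 4: the matrix blocks.* Let $R_k=\|v_k\|$, and let $P_k$ be the orthogonal projection onto $\mathbb Rv_k$. For $0<\epsilon_k\le\min\{R_k,\epsilon_{k-1}\}$, set
$$\begin{aligned}B^i_k&=3R_kP_k+\epsilon_k(I-P_k),&b^i_k&=3R_k,\\B^j_k&=2R_{k-1}P_{k-1}+\epsilon_k(I-P_{k-1}),&b^j_k&=2R_{k-1}.\end{aligned}$$
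At $k=0$, use the first line for both blocks, with $\epsilon_0=R_0$. All the matrices $U^l_k$ are then positive definite. We have
$$U^j_{k-1}-U^j_k=\begin{pmatrix}R_{k-1}P_{k-1}+(\epsilon_{k-1}-\epsilon_k)(I-P_{k-1})&(r'_{k-1}-r)v_{k-1}\\(r'_{k-1}-r)v_{k-1}^T&R_{k-1}\end{pmatrix},$$
which is positive semidefinite because $|r'_{k-1}-r|\le1$.

The operator norm of $U^i_k$ is at most $4R_k$. Our last requirement on $\theta_k$ is $4R_k<\lambda_{\min}(U^i_{k-1})$. Together with Step 3, this gives $F(x^k)\preceq F(x^{k-1})$.

Now $\theta_k$ is fixed, and so are $G^0$ and $G^1$. Give $U^l$ the weight
$$Z^l=\begin{pmatrix}\phi(B^l_k)-\phi(B^l_{k-1})&G^l/2\\(G^l)^T/2&\phi(b^l_k)-\phi(b^l_{k-1})\end{pmatrix}.$$
The lower right entry is positive and independent of $\epsilon_k$. For $l=i$ and $l=j$, the upper left block dominates, respectively,
$$\big(\phi(\epsilon_k)-\phi(3R_k)\big)(I-P_k)\qquad\text{and}\qquad\big(\phi(\epsilon_k)-\phi(\epsilon_{k-1})\big)(I-P_{k-1}).$$
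For the first bound we used $3R_k<\lambda_{\min}(B^i_{k-1})$.

Both coefficients tend to infinity as $\epsilon_k\to0$. Since $G^i\perp v_k$ and $G^j\perp v_{k-1}$, the Schur complement shows that $Z^0$ and $Z^1$ are positive semidefinite for small $\epsilon_k$. We may also require $\operatorname{tr}Z^i\ge k$.

Let $\mu\in\mathbb S^{10}_+$ be the block diagonal matrix of the four weights. With the subgradient chosen in Step 3, $\langle\mu,F(\cdot)\rangle$ has a subgradient at $x^k$ with these components:

- zero in $t$;
- $g^l$ in $u^l$, by (17);
- $\phi(Y_k)-\phi(Y_{k-1})$ in each auxiliary variable $Y$.

This is exactly $\nabla h(x^{k-1})-\nabla h(x^k)$, so (10) holds. With $e=I/\sqrt{10}$, the parameter of this step is at most $\sqrt{10}/k$. □

**Remark 5.1** The printed condition (P6) of Villacorta and Oliveira requires the second alternative of (2) only for interior $\bar y$, whereas their proof also uses it at boundary points. Every steep kernel satisfies the printed version. Theorems 5.1 and 5.2 show that this weaker reading does not suffice.

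**Remark 5.2** Proposition 4.1 shows that one example cannot have both the linear objective of Theorem 5.1 and the unmodified distance of Theorem 5.2. Two questions remain open here: which cones give convergence on all tame problems when $d=D$, and whether divergence can occur with $\alpha_k$ bounded away from zero.

## References

[1] AUSLENDER, A. and TEBOULLE, M. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization* 2006, 16, 697-725.

[2] BOLTE, J. and PAUWELS, E. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* 2022, 195, 553-603.

[3] BONNEL, H., IUSEM, A. N. and SVAITER, B. F. Proximal methods in vector optimization. *SIAM Journal on Optimization* 2005, 15, 953-970.

[4] CHEN, G. and TEBOULLE, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 1993, 3, 538-543.

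[5] CHEN, H., FAN, J. and SO, A. M.-C. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[6] VAN DEN DRIES, L. and MILLER, C. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 1996, 84, 497-540.

[7] IUSEM, A. N., SVAITER, B. F. and DA CRUZ NETO, J. X. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM Journal on Control and Optimization* 1999, 37, 566-588.

[8] KAPLAN, A. and TICHATSCHKE, R. On inexact generalized proximal methods with a weakened error tolerance criterion. *Optimization* 2004, 53, 3-17.

[9] KAPLAN, A. and TICHATSCHKE, R. Interior proximal method for variational inequalities on non-polyhedral sets. *Discussiones Mathematicae: Differential Inclusions, Control and Optimization* 2007, 27, 71-93.

[10] LI, W. and WEI, K. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

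[11] LUC, D. T. *Theory of Vector Optimization.* Springer-Verlag, Berlin, 1989.

[12] MILLER, C. Expansions of the real field with power functions. *Annals of Pure and Applied Logic* 1994, 68, 79-94.

[13] NESTEROV, Y. and NEMIROVSKII, A. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[14] PAUWELS, E. On the nature of Bregman functions. arXiv:2302.02689, 2023.

[15] ROCKAFELLAR, R. T. *Convex Analysis.* Princeton University Press, 1970.

[16] VILLACORTA, K. D. V. and OLIVEIRA, P. R. An interior proximal method in vector optimization. Preprint, Federal University of Rio de Janeiro, 2009.
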